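# How many coordinates must a memoryless feedback measure to stabilize a perturbed integrator chain with unknown bounds?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chain of $r\ge2$ integrators with a bounded matched perturbation and an uncertain control gain, all bounds being unknown. Chitour, Harmouche and Laghrouche stabilize it practically with a memoryless time-varying feedback of the full state. We determine how many coordinates such a feedback must measure, assuming exact measurements. The answer is two: the first and the last. One smooth feedback of $(t,z_1,z_r)$ drives the state to zero exponentially, with a control asymptotically no larger than the upper limit of the perturbation-to-gain ratio. It does not use the sign of the gain, which may switch a bounded number of times per unit of time. If $r\ge3$ and the bound on the transient must be independent of the uncertainty, the answer is three. No feedback of $(t,z_1,z_r)$, even discontinuous or with barrier singularities, yields such a bound smaller than the radius of the ball of initial states. For positive gains, adding $z_{r-1}$ yields an exponentially decaying one.

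## 1. Introduction

Higher order sliding mode control reduces the regulation of an uncertain single-input system to the stabilization of a perturbed chain of integrators. The coordinates $z_1,\dots,z_r$ of the chain are the output and its successive derivatives. When the uncertainty bounds are unknown, the controller must find a sufficient gain by itself, preferably without overestimating it.

Chitour, Harmouche and Laghrouche [1] showed that this requires no controller state. Their gain is the minimum of the time $t$ and a barrier function of a Lyapunov function. Every trajectory eventually stays in a prescribed neighborhood of the origin. The control is asymptotically bounded by the perturbation-to-gain ratio plus an additional term, and the convergence time depends on the unknown bounds. Later barrier controllers keep the state in a prescribed, possibly shrinking, set once it has been reached [2, 3, 4]. Funnel controllers give transient bounds on the output that are independent of the uncertainty [5, 6]. They also allow asymptotic tracking [7] and an unknown constant control direction [8]; see the survey [9].

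These designs use all $r$ coordinates. Funnel controllers that measure fewer replace the missing ones by filters, and so have memory [10, 11]. Memoryless time-varying feedback of part of the state is the subject of Brockett's problem [12]. The solutions by periodic gains in [13, 14] concern exactly known linear plants without perturbation. To our knowledge, it was not known whether the result of [1] survives the loss of even one coordinate.

In this paper, we find the least number of coordinates with which it holds. With exact measurements, $z_1$ and $z_r$ suffice at every order $r\ge2$, and neither can be omitted (Theorem 1). With these two coordinates we also obtain exponential convergence and the optimal asymptotic control bound, without knowing the sign of the control gain. We then ask whether the transient bound, and hence the convergence time, can be made independent of the uncertainty. For $r\ge3$ this is impossible with two coordinates and, for positive gains, possible with three (Theorem 2). The lower bound covers discontinuous feedbacks and barriers of arbitrary shape.

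The construction uses the deadbeat gains of Artstein and Weiss [14] and a periodic switching function, a device from [15, 16]. Here the switching function stores a sample of $z_1$ in the coordinate $z_r$ and protects it from a perturbation of unknown size. The lower bound shows that a barrier cannot provide such storage. Its last step uses Aizenman's observation [17] that bounded volume-preserving flows almost never hit sets of codimension two.

Section 2 contains the statements and proofs, Section 3 gives explicit examples, and Section 4 concludes.

## 2. Memoryless Controllers with Partial Measurements

Let $r\ge2$ and consider
$$\dot z_i=z_{i+1}\quad(1\le i<r),\qquad \dot z_r=\varphi(t)+\gamma(t)u. \tag{1}$$
The functions $\varphi,\gamma$ are measurable and satisfy, for some unknown constants and a.e. $t\ge0$,
$$|\varphi(t)|\le\bar\varphi,\qquad 0<\gamma_m\le\gamma(t)\le\gamma_M. \tag{2}$$
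We set
$$\Lambda:=\operatorname*{ess\,limsup}_{t\to\infty}|\varphi(t)/\gamma(t)|\le\bar\varphi/\gamma_m .$$

**Definition 1.** A *feedback* is a locally bounded Borel function $U:D\to\mathbb R$, where $D$ is a relatively open subset of $\mathbb R_+\times\mathbb R^r$ containing $\{0\}\times\mathbb R^r$. Its trajectories are understood in Filippov's sense [18]. They are the absolutely continuous solutions of (1), with graph in $D$, such that
$$U^-(t,z(t))\le u(t)\le U^+(t,z(t))\quad\text{a.e.},$$
where $U^\pm$ are the essential upper and lower limits of $U$ with respect to $z$.

The feedback is *admissible* if, under (2), every trajectory starting at $t=0$ extends to $\mathbb R_+$. It *reads only* certain coordinates if $D$ and $U$ are invariant under translations of the other coordinates.

The controller of [1] is defined on the whole space. Allowing a smaller $D$ includes barriers, for which $U$ is unbounded near $\partial D$.

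**Definition 2.** Let $\varepsilon>0$. An admissible feedback is a *practical stabilizer* if, under (2), every trajectory eventually satisfies $|z(t)|<\varepsilon$.

A *uniform bound on the ball of radius $\rho$* is a nonincreasing function $\beta:(0,\infty)\to\mathbb R_+$ such that $|z(t)|\le\beta(t)$ for all $t>0$, all trajectories with $|z(0)|\le\rho$, and all $\varphi,\gamma$ satisfying (2), whatever the constants. A practical stabilizer is *uniform* if, on every ball, it has a uniform bound whose limit at infinity is less than $\varepsilon$.

The first notion is that of [1]. Below, $|\cdot|$ is the Euclidean norm, $(e_i)$ is the canonical basis, and $J$ is the nilpotent Jordan block of the appropriate size.

### 2.1 Adaptive Controller with Two Measured Coordinates

We start with a special case of the nullification theorem of [14], and include a short proof. For $n\ge1$, let $A=e^J\in\mathbb R^{n\times n}$ and $b=\int_0^1e^{sJ}e_n\,ds$. These describe a chain of $n$ integrators whose input is held constant for one unit of time.

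**Lemma 1.** *There are an integer $N$ and an $N$-periodic real sequence $(w_k)_{k\ge0}$ such that the linear maps*
$$P_k(x,\zeta)=(Ax+w_kx_1b,\ w_kx_1),\qquad (x,\zeta)\in\mathbb R^n\times\mathbb R,$$
*satisfy $P_{N-1}\cdots P_0=0$.*

*Proof.* Write $c=e_1^T$. The pair $(A,b)$ is controllable, $(A-I)^n=0$, $cb=1/n!$ and $cA^{-1}b=(-1)^{n-1}/n!$.

We first show that each $\xi_0\ne0$ is annihilated by a product of matrices $A+wbc$. Since $cA^k\xi_0$ is a nonzero polynomial in $k$, we may assume $c\xi_0\neq0$ after some steps with $w=0$. Let $\mathcal A$ be the nonempty affine space of inputs $(v_0,\dots,v_{2n-1})$ for which $\xi_{k+1}=A\xi_k+bv_k$ gives $\xi_{2n}=0$.

For $0\le l<n$, take $v_{l+j}=(-1)^j\binom nj$ for $0\le j\le n$, and zero otherwise. This input steers $0$ to $0$. It passes through $b$ at time $l+1$ and through $\pm A^{-1}b$ at time $l+n$. Hence $c\xi_k$ is a nonconstant affine function on $\mathcal A$ for each $1\le k<2n$. Choose an input for which none of these functions vanishes, and use the gains $v_k/(c\xi_k)$.

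Applying this successively to the current images of $e_1,\dots,e_n$ gives a product equal to zero. One more step annihilates $\zeta$. ∎

Take $(w_k)$ from Lemma 1 with $n=r-1$. Fix a smooth $1$-periodic function $\Psi:\mathbb R\to[-1,1]$ that vanishes near the integers, equals $1$ on some interval and equals $-1$ on another. For each integer $k\ge2$, set
$$\delta_k=e^{-k^2},\qquad a_k(s)=\frac{k}{\ln(1+1/s)}+k^3s,\qquad a_k(0)=0.$$
The function $a_k$ is an increasing homeomorphism of $\mathbb R_+$, and $a_k(s)\le k(1+s)+k^3s$.

Divide $[k,k+1]$ into two *phases*:

- the *load phase* $[k,k+1/k]$, on which $(w,\lambda)=(w_k,k^2)$;
- the *hold phase* $[k+1/k,k+1]$, on which $(w,\lambda)=(0,0)$.

Let $\chi:\mathbb R_+\to[0,1]$ be smooth and vanish on $[0,2]$ and near the ends of each phase. Let it equal $1$ at the points of a phase whose distance from its ends is at least $\delta_k$. The controller is $U=0$ for $t\le2$ and, on each phase,
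$$U(t,z)=\chi(t)\,a_k(|\sigma|)\,\Psi\big(e^{\lambda(t-k)}\sigma/\delta_k\big),\qquad \sigma=z_r-wz_1. \tag{3}$$
It is $C^\infty$ on $\mathbb R_+\times\mathbb R^r$, because $\Psi$ vanishes near $0$.

**Theorem 1.** *Let $r\ge2$.*

*(i) Assume that $|\varphi|\le\bar\varphi$, that $0<\gamma_m\le|\gamma|\le\gamma_M$, and that $\gamma$ changes sign at most $\nu$ times in each interval $[k,k+1]$. The constants, including $\nu$, are arbitrary. Then every trajectory of (1), (3) is defined on $\mathbb R_+$. For each $M>\Lambda$ there is $C=C(r,M,\varphi,\gamma)$ such that*
$$|z(t)|\le C(1+|z(0)|)e^{-t/M}\quad(t\ge0).$$
*Moreover, $\limsup_{t\to\infty}|u(t)|\le\Lambda$.*

*(ii) For every $\varepsilon>0$, a feedback that does not read $z_1$, or does not read $z_r$, is not a practical stabilizer. It fails already for $\varphi\equiv0$, $\gamma\equiv1$.*

**Remark 1.** No controller has a smaller control bound. If $\varphi$ and $\gamma$ are constant and $z_r$ is bounded, the time average of $u$ tends to $-\varphi/\gamma$.

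### 2.2 Proof of Theorem 1

*Item (i).* The feedback has linear growth in $z$, locally uniformly in $t$, so trajectories are global. Fix $\Lambda<M_1<M$ and $k_0\ge2$ such that $|\varphi|\le M_1|\gamma|$ a.e. on $[k_0,\infty)$. For $k\ge k_0$, set
$$Z_k=\max_{[k,k+1]}|z|,\qquad E_k=Z_k/k+e^{-k/M}.$$
The constants below are independent of $k$ and $z(0)$.

For $t'\le t''$ in the same phase, let
$$\Delta(t',t'')=\sigma(t'')-e^{-\lambda(t''-t')}\sigma(t').$$
Note that $|\Delta|$ is subadditive when an interval is subdivided. We claim that
$$|\Delta(t',t'')|\le CE_k. \tag{4}$$

The function $\theta=e^{\lambda(t-k)}\sigma$ satisfies
$$\dot\theta=e^{\lambda(t-k)}(\gamma u+d),\qquad d=\varphi-wz_2+\lambda\sigma,\qquad |d|\le|\gamma|(M_1+C_0k^2Z_k).$$
Define $c_k$ by $a_k(c_k)=M_1+C_0k^2Z_k$. If $C_0k^2Z_k\le M-M_1$, then $a_k(c_k)\le M$, so $c_k\le(e^{k/M}-1)^{-1}$. Otherwise $k^3c_k\le a_k(c_k)\le Ck^2Z_k$. In both cases $c_k\le CE_k$.

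Consider a time interval on which $\chi=1$, $|\sigma|\ge c_k$, and $\gamma$ has constant sign. There $\dot\theta\le0$ a.e. where $\Psi(\theta/\delta_k)=-\operatorname{sgn}\gamma$, and $\dot\theta\ge0$ a.e. where $\Psi(\theta/\delta_k)=\operatorname{sgn}\gamma$. So $\theta$ cannot cross a plateau of the first kind upwards, or one of the second kind downwards. Every interval of length $2\delta_k$ contains a plateau of each kind, so $\theta$ moves by at most $2\delta_k$. Allowing sign changes, we obtain $|\Delta|\le2(\nu+1)\delta_k$ on every time interval on which $\chi=1$ and $|\sigma|\ge c_k$.

If $\chi=1$ on $[t',t'']$ and $|\sigma|\le c_k$ somewhere in it, subdivide at the first and last such times. This gives $|\Delta|\le2c_k+4(\nu+1)\delta_k$. Finally, on the two end intervals of length $\delta_k$ we have $|\dot\sigma+\lambda\sigma|\le Ck^3(1+Z_k)$. They contribute at most $Ck^3\delta_k(1+Z_k)\le CE_k$. This proves (4).

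At the end of the load phase, (4) gives $|\sigma|\le e^{-k}|\sigma(k)|+CE_k\le CE_k$. During that phase $z_1$ moves by at most $Z_k/k$. Applying (4) to the hold phase, we get
$$|z_r(t)-w_kz_1(k)|\le CE_k\qquad(k+1/k\le t\le k+1).$$
The load phase has length $1/k$, so also $\int_k^{k+1}|z_r-w_kz_1(k)|\,dt\le CE_k$. We now use variation of constants for the first $r-1$ coordinates, and (4) to bound $z_r$ on the load phase. This yields
$$|z(k+1)-P_kz(k)|\le CE_k,\qquad Z_k\le C(|z(k)|+E_k).$$

Every product of $2N$ consecutive maps $P_j$ vanishes. Hence $Z_k\le C\sum_{j=k-2N}^kE_j$ for $k\ge k_0+2N$. For $Y_k=e^{k/M}Z_k$, this becomes
$$Y_k\le C+\frac Ck\max_{k-2N\le j\le k}Y_j.$$
The last coefficient is at most $1/2$ from some index $k_1$ on, and Gronwall's lemma bounds $z$ on $[0,k_1]$ by $C(1+|z(0)|)$. Therefore $\sup_kY_k\le C(1+|z(0)|)$, which is the first estimate.

Along a given trajectory it follows that $|u|\le a_k(C'e^{-k/M})$ on $[k,k+1]$, for some $C'$. The right-hand side tends to $M$, and $M>\Lambda$ was arbitrary. ∎

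For the lower bounds we take $\gamma\equiv1$ and use a standard approximation. Let $U_j$ be the convolution of $U$, in the variable $z$, with a smooth probability density supported in the ball of radius $1/j$. For large $j$, it is defined, bounded independently of $j$, and Lipschitz in $z$ near any given compact subset of $D$. Consider
$$\dot z=Jz+(U_j(t,z)+\varphi(t))e_r. \tag{5}$$

**Lemma 2.** *Let $U$ be admissible, $0\le t_0<T$ and $M\ge0$. Let $K$ be a compact set of states, each reached at time $t_0$ by a trajectory starting at time $0$ with $\gamma\equiv1$ and a bounded perturbation. Then, for all large $j$, the solutions of (5) with $z(t_0)\in K$ and $|\varphi|\le M$ exist on $[t_0,T]$, and their graphs lie in one compact subset of $D$. Every sequence of such solutions with $j\to\infty$ has a subsequence converging uniformly to a trajectory of $U$ with $|\varphi|\le M$.*

*Proof.* As long as their graphs stay in a compact subset of $D$, the solutions are equi-Lipschitz. Suppose $z^j\to z$ uniformly. Then $\limsup_jU_j(t,z^j(t))\le U^+(t,z(t))$, and similarly for $U^-$. Fatou's lemma gives $U^--M\le\dot z_r\le U^++M$ a.e., so $z$ is a trajectory with $|\varphi|\le M$.

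Exhaust $D\cap([t_0,T]\times\mathbb R^r)$ by compact sets $Q_m$, each in the relative interior of the next. If the first assertion failed, there would be solutions $z^i$, with $j_i\to\infty$, leaving $Q_i$ before time $T$. Stop them at their first exit from the interior of $Q_m$, for each $m$, and extract a diagonal subsequence. The limit is a trajectory from $K$ that leaves every compact subset of $D$ by time $T$. This contradicts admissibility. ∎

*Item (ii).* If $z_1$ is not read, adding any constant to $z_1$ maps trajectories to trajectories. They cannot all enter the same ball.

Suppose that a practical stabilizer does not read $z_r$, and take $\varphi\equiv0$. Then (5) has zero divergence. Choose $z(0)$ uniformly at random in the closed ball of radius $2\varepsilon$. Let $\mu_T$ be the law of the solution of (5) stopped at the integer time $T$. Here $j=j_T\to\infty$ is large enough for Lemma 2 to apply on $[0,1],\dots,[0,T]$.

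By Lemma 2, these laws are tight in $C(\mathbb R_+,\mathbb R^r)$, and any weak limit $\mu$ is carried by trajectories of $U$. Volume preservation gives $\mu_T\{|z(t)|<\varepsilon\}\le2^{-r}$ for $t\le T$. This event is open, so $\mu\{|z(t)|<\varepsilon\}\le2^{-r}$ for every $t$. Practical stabilization forces this probability to tend to $1$, a contradiction. ∎

### 2.3 Bounds on the transient that are independent of the uncertainty

The constant in Theorem 1 depends on the uncertainty, as does the convergence time in [1, Proposition 1]. Our second result shows that removing this dependence costs exactly one more coordinate.

**Theorem 2.** *Let $r\ge3$.*

*(i) Let $U$ be an admissible feedback that reads only $z_1$ and $z_r$. Every uniform bound $\beta$ on the ball of radius $\rho$ satisfies*
$$\beta(t)\ge\rho\qquad\text{for all }t>0.$$
*This holds even if admissibility and the bound are required only for $\gamma\equiv1$.*

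*(ii) There is a continuous admissible feedback that reads only $z_1,z_{r-1},z_r$ and for which, under (2),*
$$|z(t)|\le C(1+|z(0)|)\,t^{-1/2}e^{-\mu t}\quad(t>0),\qquad \limsup_{t\to\infty}|u(t)|\le\Lambda.$$
*Here $C,\mu>0$ depend only on $r$.*

Together with Theorem 1, this gives the following.

**Corollary 1.** *For every $r\ge3$ and $\varepsilon>0$, the least number of coordinates read by a practical stabilizer is two. For a uniform practical stabilizer it is three.*

### 2.4 Proof of Theorem 2

*Item (i).* We show that the perturbation can force $z_r$ to be a function of $(t,z_1)$. The other coordinates then evolve with zero divergence. The main difficulty is that $D$ could have several sheets over the same $(t,z_1)$, which would act as a memory.

Take $\gamma\equiv1$. Write $z=(x,\zeta)$ with $x\in\mathbb R^n$ and $n=r-1\ge2$. Regard $D$ as an open set of triples $(t,y,\zeta)$, where $y=x_1$. A segment is *vertical* if only $\zeta$ varies on it.

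Let $X\subset\mathbb R^n$ be the open ball of radius $\rho$. Since $D$ is open and contains $\{0\}\times\mathbb R^r$, there is $t_0>0$ such that $(t,(e^{tJ}x)_1,0)\in D$ for all $x\in X$ and $t\le2t_0$.

A *path* is a solution of $\dot x=Jx+\zeta e_n$, defined on $\mathbb R_+$ or on some $[0,T]$ with $T\ge t_0$, such that:

- $\zeta$ is locally Lipschitz and vanishes on $[0,t_0]$;
- $x(0)\in X$, and the graph lies in $D$.

Let $\mathcal R$ be the set of points $(t,z(t))$, $t>t_0$, lying on paths. We record two properties.

**(P1)** *Every path extends to a path on $\mathbb R_+$, and satisfies $|z(t)|\le\beta(t)\le L:=\beta(t_0)$ for $t\ge t_0$.*

Indeed, on $[0,T]$ a path is a trajectory for the bounded perturbation $\varphi=\dot\zeta-U^+(t,z)$. It can be continued with $\varphi=0$.

**(P2)** *The set $\mathcal R$ is open. If $(T,x,\zeta)\in\mathcal R$ and the vertical segment from $(T,x_1,\zeta)$ to $(T,x_1,\zeta')$ lies in $D$, then $(T,x,\zeta')\in\mathcal R$.*

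To see this, take a path on $\mathbb R_+$ through $(T,x,\zeta)$, and a point $(\tilde T,\tilde x,\tilde\zeta)$ close to $(T,x,\zeta')$. On a short interval $[\tilde T-h,\tilde T]$, replace the last coordinate of the path by the affine function that joins it to $\tilde\zeta$. Integrate the other coordinates backwards from $\tilde x$. The new graph is arbitrarily close to the union of the old graph and the segment, and the new $x(0)$ is close to the old one. Thus we obtain a path. Taking $\zeta'=\zeta$ gives openness.

The next lemma says that vertical segments in $D$ are transported by the unmeasured velocity $z_2$.

**Lemma 3.** *Let $(t_1,p)\in\mathcal R$, where $p=(x,\zeta_p)$, and put $y=x_1$, $v=x_2$. Let $(t_1,y,\zeta_q)\in D$, and let $I$ be the closed interval with endpoints $\zeta_p,\zeta_q$. There is $\eta>0$ such that, if $|t-t_1|$, $|y'-y|$ and $|v'-v|$ are less than $\eta$ and $0\le h<\eta$, then*
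$$\{(t,y')\}\times I\subset D\quad\Longrightarrow\quad\{(t+h,\,y'+hv')\}\times I\subset D.$$

*Proof.* Choose $\alpha\in(0,1]$ so that the closed cube of half-side $2\alpha$ centered at $(t_1,p)$ lies in $\mathcal R$, and those centered at $(t_1,y,\zeta_p)$ and $(t_1,y,\zeta_q)$ lie in $D$. Let $H$ bound $|U|$ on the last two cubes, and put $\eta=\alpha/(2(L+H+2))$.

Assume that $h>0$ and $\{(t,y')\}\times I\subset D$. Let $\zeta^*\in I$. If $\zeta^*$ is within $\alpha$ of an endpoint, then $(t+h,y'+hv',\zeta^*)$ lies in one of these two cubes. Otherwise, consider the rectangle
$$K=\{(y',\,v'+s,\,x_3,\dots,x_n,\,\zeta):\ |s|\le\alpha,\ \zeta\in I\}.$$
By (P2), $\{t\}\times K\subset\mathcal R$. By Lemma 2, for a large $j$ the solutions of (5) from $K$ with $\varphi=0$ stay in $D$ on $[t,t+h]$. They depend continuously on $(s,\zeta)$. They are continuations of paths, so $|z|\le L$ along them.

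Since $r\ge3$, we have $|\ddot z_1|=|z_3|\le L$, and therefore
$$|z_1(t+h)-y'-hv'-hs|\le Lh^2/2<h\alpha.$$
So $z_1(t+h)-y'-hv'$ has opposite signs on the sides $s=\pm\alpha$.

A solution whose last coordinate starts at an endpoint of $I$ stays in the corresponding concentric cube of half-side $\alpha$, where $|U_j|\le H$. Its last coordinate moves by at most $Hh<\alpha$. So $z_r(t+h)-\zeta^*$ has opposite signs on the other two sides.

By the Poincaré–Miranda theorem, some solution has $z_1(t+h)=y'+hv'$ and $z_r(t+h)=\zeta^*$. That point lies in $D$. ∎

**Lemma 4.** *For every $T>t_0$, the set $\{z_1:(T,z)\in\mathcal R\}$ is an interval. If $(T,x,\zeta)$ and $(T,x',\zeta')$ belong to $\mathcal R$ and $x_1=x_1'$, then the vertical segment from $(T,x_1,\zeta)$ to $(T,x_1,\zeta')$ lies in $D$.*

*Proof.* Let $z^0,z^1$ be two paths on $[0,T]$. For large $j$, both solve (5) on $[t_0,T]$, with perturbations bounded independently of $j$. Interpolate linearly between these perturbations, and between the states $z^0(t_0),z^1(t_0)\in e^{t_0J}X\times\{0\}$. For a fixed large $j$, Lemma 2 gives a continuous family of paths $z^s$, $0\le s\le1$, joining $z^0$ to $z^1$. This proves the first assertion.

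Call $t\in[t_0,T]$ *bad* if two members of the family have the same first coordinate at time $t$ and the vertical segment between them is not contained in $D$. It suffices to show that no time is bad. The set of bad times is compact and does not contain $t_0$. Suppose that it has a least element $t_1$, and let $y$ be a corresponding first coordinate.

For a state $p$, write $v_p$ for its second coordinate and $\zeta_p$ for its last. In the compact set
$$F=\{z^s(t_1):\ z_1^s(t_1)=y\},$$
choose $p$ with the smallest $v_p$. Let $F_1$ consist of the points of $F$ whose last coordinate lies in the same component of $\{\zeta:(t_1,y,\zeta)\in D\}$ as $\zeta_p$. Let $F_2=F\setminus F_1$. Both sets are compact and nonempty. Choose $q\in F_2$ with the smallest $v_q$.

Fix members of the family through $p$ and $q$. Their first coordinates at time $t_1-h$ are $y-hv_p+O(h^2)$ and $y-hv_q+O(h^2)$. Let $Y_h$ be the closed interval between them, and set
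$$\Sigma_h=\{z^s(t_1-h):\ z_1^s(t_1-h)\in Y_h\}.$$
By the intermediate value theorem, $\Sigma_h$ projects onto $Y_h$. By compactness, $\Sigma_h$ lies in any given neighborhood of $F$ once $h$ is small. It therefore splits into two nonempty compact sets, one near $F_1$ and one near $F_2$. Their projections cover the interval $Y_h$, so they have a common point $y_h$.

Let $p_h$ and $q_h$ be points over $y_h$ in the two sets. Since $t_1-h$ is not bad, the vertical segment between them lies in $D$. Along a sequence $h\to0$, we have
$$p_h\to p'\in F_1,\qquad q_h\to q'\in F_2,\qquad c_h:=\frac{y-y_h}{h}\to c\in[v_p,v_q]\subset[v_p,v_{q'}].$$

The set $D$ contains a neighborhood of the vertical segment between $\zeta_p$ and $\zeta_{p'}$ over $(t_1,y)$. It also contains a neighborhood of $(t_1,y,\zeta_{q'})$. Let $I$ be the interval with endpoints $\zeta_p,\zeta_{q'}$. It follows that $\{(t_1-h,y_h)\}\times I\subset D$ for small $h$ in the sequence.

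Write $c=\vartheta v_p+(1-\vartheta)v_{q'}$ with $\vartheta\in[0,1]$. Apply Lemma 3 at $p$, with duration $\vartheta h$ and velocity $v_p+c_h-c$. Then apply it at $q'$, with duration $(1-\vartheta)h$ and velocity $v_{q'}+c_h-c$. The total displacement is $hc_h=y-y_h$, so $\{(t_1,y)\}\times I\subset D$. This contradicts $q'\in F_2$. ∎

Let $B$ and $W$ be the projections of $\mathcal R$ on the variables $(t,y)$ and $(t,y,\zeta)$. Both are open, and
$$B=\{(t,y):\ t>t_0,\ y_-(t)<y<y_+(t)\}$$
for some bounded functions $y_\pm$. By Lemma 4 and (P2), the vertical fibers of $W$ are intervals. A partition of unity then gives a smooth function $\kappa:B\to\mathbb R$ whose graph lies in $W$. Consider
$$\dot x=Jx+\kappa(t,x_1)e_n,\qquad x(2t_0)\in X':=e^{2t_0J}X. \tag{6}$$
This equation has zero divergence because $n\ge2$.

Each $x\in X'$ satisfies $(2t_0,x,0)\in\mathcal R$. Hence $(2t_0,x,\kappa(2t_0,x_1))\in\mathcal R$, by Lemma 4 and (P2). As long as a solution of (6) exists, $(x,\kappa(t,x_1))$ is thus the continuation of a path. In particular, $|x(t)|\le\beta(t)$ and $|\dot x|\le L$.

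**Lemma 5.** *For every $T>2t_0$ and almost every initial point in $X'$, the solution of (6) exists on $[2t_0,T]$.*

*Proof.* The function $y_+$ is the supremum of $z_1$ over the paths on $\mathbb R_+$, and $|\ddot z_1|\le L$ along each of them for $t\ge t_0$. Hence $f(t)=y_+(t)+Lt^2/2$ is convex on $(t_0,\infty)$, and $y_+$ is locally Lipschitz. The same holds for $-y_-$.

Suppose that a solution has maximal time $\tau\le T$. Then $x(t)$ has a limit $x^*$ as $t\to\tau$, and $x_1^*$ equals $y_+(\tau)$ or $y_-(\tau)$. Consider the first case; the second is symmetric. For $t<\tau$, a path on $\mathbb R_+$ through $(t,x(t),\kappa(t,x_1(t)))$ gives
$$y_+(s)\ge x_1(t)+x_2(t)(s-t)-L(s-t)^2/2\qquad(s>t_0).$$
Letting $t\to\tau$ shows that $x_2^*+L\tau$ is a subgradient of $f$ at $\tau$.

The graph of the subdifferential of $f$ over $[2t_0,T]$ is a bounded monotone curve, so it has finite length. Therefore $(\tau,x_1^*,x_2^*)$ lies on one of two fixed curves of finite length in $\mathbb R^3$. The remaining coordinates of $x^*$ are bounded by $L$. Consequently, the $\delta$-neighborhood $\Gamma_\delta\subset\mathbb R^{n+1}$ of the set of all these points $(\tau,x^*)$ has volume $O(\delta^2)$.

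A solution with $2t_0+\delta\le\tau\le T$ lies in $\Gamma_{(L+1)\delta}$ during $[\tau-\delta,\tau)$. Fubini's theorem and volume preservation give
$$\delta\operatorname{vol}\{x\in X':\ 2t_0+\delta\le\tau(x)\le T\}\le\operatorname{vol}\Gamma_{(L+1)\delta}=O(\delta^2).$$
Divide by $\delta$ and let $\delta\to0$. ∎

The flow of (6) therefore maps almost all of $X'$, injectively and preserving volume, into the ball $|x|\le\beta(T)$. Since $\operatorname{vol}X'=\operatorname{vol}X$, we obtain $\beta(T)\ge\rho$ for every $T>2t_0$. As $\beta$ is nonincreasing, Item (i) follows. ∎

*Item (ii).* We now store the samples in $z_{r-1}$, and impose the required $z_r$ by a funnel law as in [5, 7].

Take $(w_k)$ from Lemma 1 with $n=r-2$. Let $m\ge0$ be a smooth function with compact support in $(0,1)$ and integral $1$. For $G>0$ and $\tau\in(0,1)$, set
$$\kappa(t,z)=-\frac G\tau\,m\Big(\frac{t-k}\tau\Big)(z_{r-1}-w_kz_1),\qquad t\in[k,k+1).$$
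This is a linear function of $x=(z_1,\dots,z_{r-1})$ with smooth $N$-periodic coefficients. Consider $\dot x=Jx+\kappa e_{r-1}$.

Rescale time on $[k,k+\tau]$. As $\tau\to0$, the transition map over this interval tends to the map that fixes $z_1,\dots,z_{r-2}$ and replaces $z_{r-1}$ by $w_kz_1+e^{-G}(z_{r-1}-w_kz_1)$. On $[k+\tau,k+1]$, the coordinate $z_{r-1}$ is constant. Hence the transition map over $[k,k+1]$ tends to $P_k$ as $\tau\to0$ and then $G\to\infty$. Fix $G$ and $\tau$ so that the map over $[0,N]$ has norm at most $1/2$. The system is then exponentially stable.

Put $\sigma=z_r-\kappa(t,z)$ and $\xi=\sqrt t\,e^t\sigma$, and define
$$D=\{|\xi|<1\},\qquad U=-\frac{\xi}{1-\xi^2}. \tag{7}$$
Along a trajectory, $\dot x=Jx+(\kappa+\sigma)e_{r-1}$ and $|\sigma|<\psi(t):=e^{-t}/\sqrt t$. The function $\psi$ is integrable at $0$ and decays exponentially. Variation of constants gives the stated bound on $|z|$ on the interval of existence, with constants independent of $\varphi$ and $\gamma$.

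For $t>0$,
$$\psi\dot\xi=\gamma u+\varphi+\ell(t)z-\dot\psi\,\xi,$$
where $\ell$ is a bounded row vector. The last three terms are bounded for $t$ away from $0$, so $|\xi|$ decreases whenever it is close enough to $1$. Thus the trajectory stays away from $\partial D$ and is global.

Finally, the last two terms tend to zero. Given $M>\Lambda$, for a.e. large $t$ such that $|u(t)|\ge M$ we have
$$\psi\,\frac{d|\xi|}{dt}\le-\frac{\gamma_m(M-\Lambda)}2.$$
Since $\psi\le1$ for large $t$, and $|u|$ is an increasing function of $|\xi|$, it follows that $|u|\le M$ eventually. ∎

## 3. Examples

The following gains are computed exactly; no simulations are reported.

### 3.1 Third order system

For $n=2$, the matrix acting on $x$ in Lemma 1 is
$$R(w)=\begin{pmatrix}1+w/2&1\\ w&1\end{pmatrix}.$$
The image of $R(2)$ is spanned by $(1,1)^T$. The matrix $R(-5/2)$ maps this vector to $\frac34(1,-2)^T$, which lies in the kernel of $R(2)$. We may therefore take the $4$-periodic sequence
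$$(w_0,w_1,w_2,w_3)=(2,\,-5/2,\,2,\,0).$$
With these gains, (3) stabilizes the perturbed triple integrator from position and acceleration alone.

The uncertainties simulated in [1] satisfy $|\varphi|\le15$ and $1\le\gamma\le5$. For them, Theorem 1 gives $z(t)=O(e^{-t/M})$ for every $M>15$, and $\limsup|u|\le15$. By Theorem 2, a uniform practical stabilizer must read the velocity as well.

### 3.2 Fourth order system

The same four gains, inserted in (7) with suitable $G$ and $\tau$, give a uniform practical stabilizer for $r=4$ that does not read $z_2$.

## 4. Conclusions

With exact measurements, memoryless practical stabilization under unknown bounds needs exactly the first and last coordinates of the chain. These two also give exponential convergence without overestimation. For $r\ge3$, a transient bound independent of the uncertainty needs exactly three coordinates.

The controller (3) oscillates on ever finer scales. It shows what is possible in principle, and we claim no robustness to noise or sampling. For $r\ge4$, we have not determined whether a triple $z_1,z_j,z_r$ with $1<j<r-1$ can give a uniform stabilizer; the proof of Lemma 4 uses that the measured part of $x$ is one-dimensional.

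## References

[1] Y. Chitour, M. Harmouche, S. Laghrouche, Practical stabilization of perturbed integrator chains with unknown bounds, arXiv:1607.02767, 2016.

[2] H. Obeid, L. Fridman, S. Laghrouche, M. Harmouche, Barrier function-based adaptive sliding mode control, *Automatica* 93, 2018.

[3] S. Laghrouche, M. Harmouche, Y. Chitour, H. Obeid, L. Fridman, Barrier function-based adaptive higher order sliding mode controllers, *Automatica* 123, 2021.

[4] Y. Chitour, H. Obeid, S. Laghrouche, L. Fridman, Barrier function-based adaptive continuous higher-order sliding mode controllers with unbounded perturbations, arXiv:2206.10904, 2022.

[5] A. Ilchmann, E. P. Ryan, C. J. Sangwin, Tracking with prescribed transient behaviour, *ESAIM Control Optim. Calc. Var.* 7, 2002.

[6] T. Berger, H. H. Lê, T. Reis, Funnel control for nonlinear systems with known strict relative degree, *Automatica* 87, 2018.

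[7] J. G. Lee, S. Trenn, Asymptotic tracking via funnel control, *Proc. IEEE Conf. Decision and Control*, 2019.

[8] T. Berger, A. Ilchmann, E. P. Ryan, Funnel control of nonlinear systems, *Math. Control Signals Systems* 33, 2021.

[9] T. Berger, A. Ilchmann, E. P. Ryan, Funnel control – a survey, arXiv:2310.03449, 2023.

[10] A. Ilchmann, E. P. Ryan, P. Townsend, Tracking with prescribed transient behavior for nonlinear systems of known relative degree, *SIAM J. Control Optim.* 46, 2007.

[11] J. Schaa, T. Berger, Funnel control with input filter for nonlinear systems with arbitrary relative degree, arXiv:2605.19777, 2026.

[12] R. W. Brockett, A stabilization problem, in *Open Problems in Mathematical Systems and Control Theory*, Springer, 1999.

[13] D. Aeyels, J. L. Willems, Pole assignment for linear time-invariant systems by periodic memoryless output feedback, *Automatica* 28, 1992.

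[14] Z. Artstein, G. Weiss, State nullification by memoryless output feedback, *Math. Control Signals Systems* 17, 2005.

[15] S. K. Korovin, V. I. Utkin, Using sliding modes in static optimization and nonlinear programming, *Automatica* 10, 1974.

[16] S. Drakunov, Sliding mode control of the systems with uncertain direction of control vector, *Proc. IEEE Conf. Decision and Control*, 1993.

[17] M. Aizenman, A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$, *Duke Math. J.* 45, 1978.

[18] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.
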